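# Sharp bounds and representation results for Γ-limits of weighted vectorial supremal functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Γ-limits, with respect to uniform convergence, of the functionals $F_k(u):=\operatorname{ess\,sup}_{\Omega}a_k(x)|Du(x)|$, where $\Omega\subset\mathbb R^n$ is bounded, open and convex, $u:\Omega\to\mathbb R^N$, and $|\cdot|$ is the operator norm. On Lipschitz maps, the Γ-limit exceeds the value predicted by the scalar problem at most by the projection constant of the Euclidean space of dimension $\min\{n,N\}$. We show that this factor is optimal for all $n$ and $N$. It equals $4/\pi$ when $\min\{n,N\}=2$. For $n\ge3$ we also characterize all the Γ-limits. The main tools are duality and a form of level convexity with matrix coefficients.

## 1 Introduction

In [3] Briani and Prinari used the conjugation of Volle [16] to compute weak* Γ-limits of supremal functionals $\operatorname{ess\,sup}f_k(x,u(x))$. Their formula covers functionals of the derivative in dimension one, and they left open the case of gradients of maps $u:\Omega\subset\mathbb R^n\to\mathbb R^N$. We examine how far their result can be extended for the gradient version of their first example,

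$$F_k(u)=\operatorname*{ess\,sup}_{x\in\Omega}a_k(x)|Du(x)|.\tag{1.1}$$

Here $\Omega$ is bounded, open and convex, $|\cdot|$ is the operator norm, and each $a_k$ lies between two positive constants that may depend on $k$. Γ-limits are taken with respect to uniform convergence.

If $n=1$ and $1/a_k\to1/a$ weakly* in $L^\infty$, the Γ-limit is $\operatorname{ess\,sup}a|u'|$ by [3, Section 4, Example 1]. In particular it is determined by the scalar problem, through the identity

$$F(u)=F^{[1]}(u):=\sup_{|e|=1}F\big((e\cdot u)\,e\big).\tag{1.2}$$

The scalar problem is now well understood for every $n$. Under uniform bounds on the weights, Garroni, Ponsiglione and Prinari [8] showed that its Γ-limit is the Lipschitz constant with respect to a geodesic distance $d$ (see also [1], [2], [9]). Every functional (1.1) satisfies (1.2). If this identity survived in the limit, the vectorial Γ-limit would be $\sup|u(x)-u(y)|/d(x,y)$, and the example of [3] would be settled in all dimensions.

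We show that (1.2) can fail as soon as $n,N\ge2$, and we find the exact size of the failure. Let $\omega_s$ be the uniform probability measure on $S^{s-1}$ and put

$$\kappa_s:=s\int_{S^{s-1}}|v_1|\,d\omega_s(v),\qquad\text{so that}\quad \kappa_1=1,\quad\kappa_2=\frac4\pi,\quad\kappa_3=\frac32,\quad\kappa_s\sim\sqrt{2s/\pi}.$$

With $r=\min\{n,N\}$, we prove that every Γ-limit $F$ of (1.1) satisfies

$$F^{[1]}(u)\le F(u)\le\kappa_rF^{[1]}(u)\qquad\text{for every Lipschitz map }u.\tag{1.3}$$

The constant $\kappa_r$ is attained for all $n$ and $N$. It is also approached arbitrarily closely by periodic homogenization of smooth positive weights, which satisfy the hypotheses of [3]. More generally, if projections of rank $m\le r$ replace those of rank one in (1.2), the optimal constant is $\kappa_r/\kappa_m$. So, on Lipschitz maps, $r$ components always suffice to compute the limit, and fewer may not.

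For $n\ge3$ we then describe all the Γ-limits of (1.1). In particular, for a norm $f$ on $\mathbb R^{N\times n}$, the functional $\operatorname{ess\,sup}f(Du)$ is such a limit if and only if

$$f\Big(\sum_iA_i\xi_i\Big)\le\max_if(\xi_i)\quad\text{whenever}\quad\sum_i|A_i^Te|\le|e|\ \text{ for all }e\in\mathbb R^N,\tag{1.4}$$

where the sums are finite and $A_i\in\mathbb R^{N\times N}$. For nonnegative scalar coefficients with sum one, this is level convexity. We also give the conjugates of these norms.

In the vectorial case, relaxation and periodic homogenization have been studied in [13] and [6]. To our knowledge, neither the sharp comparison with the scalar limit nor the class of limits was known. The numbers $\kappa_s$ are the projection constants of the Euclidean spaces [11], [15], and they also govern the extension of Lipschitz maps [14]. Inequality (1.3) with $\kappa_N$ in place of $\kappa_r$ comes from the classical averaging argument behind these facts. To replace $N$ by $r$ we combine duality with a theorem of De Philippis and Rindler [7]. A qualitative gap of a related kind, between lengths of closed geodesics and length-shrinking maps of negatively curved surfaces, was found in [10].

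Section 2 contains the upper bounds, Section 3 the characterizations, and Section 4 the extremal examples. The constants are optimal also for $n=2$, but we do not know whether the two characterizations remain true in that dimension.

## 2 Duality: contractions, projections and Γ-limits

We first isolate a property of (1.1) that is stable under Γ-convergence. We then combine it with duality to obtain the upper bounds.

Throughout, $\Omega\subset\mathbb R^n$ is bounded, open and convex, and $X=C(\overline\Omega,\mathbb R^N)$ has the supremum norm. For matrices we write $\sigma:\xi=\operatorname{tr}(\sigma^T\xi)$, and $|\cdot|_*$ is the norm dual to the operator norm. A *weight* is a positive function $a$ with $a,1/a\in L^\infty(\Omega)$. For a weight $a$ and a norm $f$ on $\mathbb R^{N\times n}$ we set

$$F_a(u):=\operatorname*{ess\,sup}_\Omega a|Du|,\qquad S_f(u):=\operatorname*{ess\,sup}_\Omega f(Du)$$

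if $u$ is Lipschitz. Both functionals are $+\infty$ elsewhere in $X$.

We denote by $\mathcal G$ the class of Γ-limits in $X$ of sequences $(F_{a_k})$; see [5] for the general theory. If the $a_k$ have a common positive lower bound, sequences with bounded energy are equi-Lipschitz. In that case we obtain the sequential weak* Γ-limit in $W^{1,\infty}$.

**Remark 2.1** Let $F_k,F:X\to[0,+\infty]$ be positively 1-homogeneous and vanish at $0$. Put $E_k=\{F_k\le1\}$ and $E=\{F\le1\}$. By rescaling, $F_k$ Γ-converges to $F$ if and only if the following conditions hold.

**(K1)** Every element of $E$ is the limit of a sequence $u_k\in E_k$.

**(K2)** If $u_k\in E_k$ along a subsequence and $u_k\to u$, then $u\in E$.

It suffices to check (K1) on a dense subset of $E$. Both conditions hold if $E_k\to E$ in the Hausdorff distance.

We equip $(\mathbb R^N)^l$ with the norm $\|y\|=\max_i|y_i|$.

**Definition 2.2** *Let $O\subset\overline\Omega\times(\mathbb R^N)^l$ be relatively open. A map $\Phi:O\to\mathbb R^N$ is a* local contraction *if every point of $O$ has a neighbourhood in which*

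$$|\Phi(x,y)-\Phi(x',y')|\le\|y-y'\|.\tag{2.1}$$

*A functional $F:X\to[0,+\infty]$ is* contractive *if it is lower semicontinuous, positively 1-homogeneous, vanishes at $0$, and satisfies*

$$F\big(\Phi(\cdot,U(\cdot))\big)\le\max_iF(u_i)\tag{2.2}$$

*for every $l$, every $U=(u_1,\dots,u_l)\in X^l$, and every local contraction $\Phi$ defined on a neighbourhood of the graph of $U$.*

By subdivision, (2.1) holds for the endpoints of any segment contained in $O$. Taking $\Phi$ linear, we see that a contractive functional satisfies

$$F\Big(\sum_iA_iu_i\Big)\le\Big(\max_{|e|=1}\sum_i|A_i^Te|\Big)\max_iF(u_i)\tag{2.3}$$

whenever all the $F(u_i)$ are finite.

**Proposition 2.3** *Every $F\in\mathcal G$ is contractive.*

**Proof.** Let $U$ be Lipschitz and $w=\Phi(\cdot,U)$. Locally $|w(x)-w(x')|\le\|U(x)-U(x')\|$. Since $\Omega$ is convex, $w$ is Lipschitz, and $|Dw|\le\max_i|Du_i|$ a.e. Hence each $F_a$ satisfies (2.2).

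Now let $F$ be the Γ-limit of $F_{a_k}$, and let the components of $U_k$ be recovery sequences for those of $U$. The graph of $U_k$ eventually lies in a fixed compact subset of $O$, so $\Phi(\cdot,U_k)\to\Phi(\cdot,U)$ in $X$. The liminf inequality gives (2.2). The other properties are immediate. □

Let $\mathcal P_m$ be the set of orthogonal projections of rank $m$ in $\mathbb R^N$, and define

$$F^{[m]}(u):=\sup_{P\in\mathcal P_m}F(Pu).$$

Thus $F^{[N]}=F$. Since $F_a(Pu)\le F_a(u)$, recovery sequences can be projected. It follows that $F^{[m]}$ is determined by the Γ-limit of (1.1) on $\mathbb R^m$-valued maps.

**Proposition 2.4** *If $F$ is contractive and $1\le m\le s\le N$, then*

$$F^{[m]}\le F^{[s]}\le\frac{\kappa_s}{\kappa_m}F^{[m]}\qquad\text{on }X.$$

**Proof.** The first inequality follows from (2.3). For the second, fix $Q\in\mathcal P_s$. Let $dP$ be the rotation invariant probability measure on the elements of $\mathcal P_m$ whose range lies in that of $Q$. Then

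$$\int P\,dP=\frac ms\,Q,\qquad\int|Pe|\,dP=\frac ms\,\frac{\kappa_s}{\kappa_m}\,|Qe|.\tag{2.4}$$

The first identity follows from invariance by taking traces. For the second, the mean of $|v\cdot e|$ over the unit sphere of the range of $P$ is $\kappa_m|Pe|/m$. Averaging over $P$ gives the corresponding mean for $Q$, which is $\kappa_s|Qe|/s$.

Assume $F^{[m]}(u)<+\infty$. For a finitely supported probability measure $\sum t_i\delta_{P_i}$, apply (2.3) with $A_i=t_iP_i$ and $u_i=P_iu$:

$$F\Big(\sum_it_iP_iu\Big)\le\Big(\max_{|e|=1}\sum_it_i|P_ie|\Big)F^{[m]}(u).$$

Let these measures converge weakly to $dP$. By equicontinuity, the sums on the right converge uniformly in $e$. Lower semicontinuity and (2.4) give $F(Qu)\le(\kappa_s/\kappa_m)F^{[m]}(u)$. □

Comparing $|Pe|$ with $|Pe|^2$ in (2.4) also shows that $\kappa_s$ is strictly increasing in $s$.

The main result of this section bounds the number of relevant components by the dimension of the image. It needs no uniform bound on the weights.

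**Theorem 2.5** *Let $F\in\mathcal G$, $u\in X$ and $1\le m\le N$. If $\mathcal H^{m+1}(u(\overline\Omega))=0$, then $F(u)=F^{[m]}(u)$.*

**Corollary 2.6** *Let $F\in\mathcal G$, $r=\min\{n,N\}$ and $1\le m\le r$. For every Lipschitz map $u$,*

$$F^{[m]}(u)\le F(u)\le\frac{\kappa_r}{\kappa_m}F^{[m]}(u).\tag{2.5}$$

The proofs require two lemmas. As in [3], for an $\mathbb R^N$-valued measure $p$ on $\overline\Omega$ we put

$$F^{\bar c}(p,\lambda)=\sup\{\langle p,v\rangle:F(v)\le\lambda\}.$$

**Lemma 2.7** *If $F_a^{\bar c}(p,1)<+\infty$, then*

$$F_a^{\bar c}(p,1)=\inf\Big\{\int_\Omega\frac{|\sigma|_*}{a}\,dx:\ \sigma\in L^1(\Omega,\mathbb R^{N\times n}),\ \ \langle p,v\rangle=\int_\Omega\sigma:Dv\,dx\ \text{ for all Lipschitz }v\Big\}.$$

**Proof.** The hypothesis forces $p$ to vanish on constants. Give $L^1$ the norm $\int|\sigma|_*/a$, whose dual norm is $\operatorname{ess\,sup}a|\xi|$. The space $G$ of gradients of Lipschitz maps consists of the bounded curl-free fields. It is therefore weak* closed, and it is the dual of the separable space $L^1/G_\perp$.

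By Ascoli's theorem, $Dv\mapsto\langle p,v\rangle$ is sequentially weak* continuous on $G$. By the Krein–Šmulian theorem it is represented by an element of $L^1/G_\perp$. The two sides of the formula both equal the norm of this element. □

We use the following result of De Philippis and Rindler [7, Corollary 1.13]. *If $S$ is a finite $\mathbb R^{d\times d}$-valued measure on $\mathbb R^d$ whose row-wise divergence is a finite measure, then $dS/d|S|$ has rank at most $d-1$ almost everywhere with respect to the Lebesgue-singular part of $|S|$.* We need it in the following form.

**Lemma 2.8** *Let $\mu$ be a finite positive measure on a compact set $H\subset\mathbb R^N$ with $\mathcal H^{m+1}(H)=0$. Let $M\in L^\infty(\mu,\mathbb R^{N\times N})$, and assume that $\operatorname{div}(M\mu)$ is a finite measure. Then $\operatorname{rank}M\le m$ $\mu$-a.e.*

**Proof.** Otherwise $M$ has a $\mu$-Lebesgue point $y_0$ with $\operatorname{rank}M(y_0)\ge d:=m+1$. Choose $L,R\in\mathbb R^{d\times N}$ with $LM(y_0)R^T=I_d$. Approximating the indicator function of a small ball centred at $y_0$, we find $0\le\phi\in C_c^\infty(\mathbb R^N)$ with

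$$\int\phi\,|LMR^T-I_d|\,d\mu<\int\phi\,d\mu.\tag{2.6}$$

Consider the push-forwards $\theta=R_\#(\phi\mu)$ and $S=R_\#(\phi\,LMR^T\mu)$, and write $S=W\theta$. For $\psi\in C_c^1(\mathbb R^d,\mathbb R^d)$ put $\Psi(y)=L^T\psi(Ry)$. Then

$$\int D\psi:dS=\int\phi\,D\Psi:M\,d\mu=\int\big(D(\phi\Psi)-\Psi\otimes\nabla\phi\big):M\,d\mu.$$

The last expression is bounded by $C\|\psi\|_\infty$, so $\operatorname{div}S$ is a finite measure.

The measure $S$ is carried by the Lebesgue null set $R(H)$. By the result quoted above, $W$ is a singular matrix $\theta$-a.e., and hence $|W-I_d|\ge1$. Therefore

$$\int\phi\,d\mu\le\int|W-I_d|\,d\theta\le\int\phi\,|LMR^T-I_d|\,d\mu,$$

which contradicts (2.6). □

**Proof of Theorem 2.5.** Let $F$ be the Γ-limit of $F_k=F_{a_k}$, and suppose that $F^{[m]}(u)<F(u)$. By Proposition 2.4, $F(u)$ is finite. After rescaling $u$ we may assume

$$F^{[m]}(u)<1<F(u).$$

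*Step 1: dual fields.* There is $\delta>0$ such that, for large $k$, the distance from $u$ to the convex set $\{F_k\le1\}$ is at least $2\delta$. The Hahn–Banach theorem gives measures $p_k$ of norm one with $F_k^{\bar c}(p_k,1)\le\langle p_k,u\rangle-2\delta$. By Lemma 2.7 there are $\sigma_k\in L^1$ with

$$\langle p_k,v\rangle=\int_\Omega\sigma_k:Dv\,dx\quad\text{for Lipschitz }v,\qquad\int_\Omega\frac{|\sigma_k|_*}{a_k}\,dx\le\langle p_k,u\rangle-\delta.\tag{2.7}$$

Take a recovery sequence $u_k\to u$, so that $F_k(u_k)\le C$ for large $k$. Define measures on $\mathbb R^N$ by

$$\mu_k=(u_k)_\#\Big(\frac{|\sigma_k|_*}{a_k}\,dx\Big),\qquad T_k=(u_k)_\#\big(\sigma_kDu_k^T\,dx\big).$$

Their masses and supports are bounded, and $|T_k|\le C\mu_k$. Along a subsequence, $p_k\to p$, $\mu_k\to\mu$ and $T_k\to M\mu$ weakly*. Here $\mu$ is carried by $u(\overline\Omega)$ and $M$ is bounded.

Using $v=\psi\circ u_k$ in (2.7) and passing to the limit, we get

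$$\int D\psi:M\,d\mu=\langle p,\psi\circ u\rangle\qquad\text{for all }\psi\in C^1(\mathbb R^N,\mathbb R^N).$$

Thus $\operatorname{div}(M\mu)$ is a finite measure, and $\operatorname{rank}M\le m$ $\mu$-a.e. by Lemma 2.8. The choice $\psi(y)=y$, together with (2.7), gives

$$\int\operatorname{tr}M\,d\mu=\langle p,u\rangle\ge\mu(\mathbb R^N)+\delta.\tag{2.8}$$

*Step 2: a pointwise inequality.* Fix $P\in\mathcal P_m$. Since $F(Pu)<1$, there are $v_k\to Pu$ with $F_k(v_k)\le1$. For $0\le\phi\in C^1(\mathbb R^N)$, use in (2.7) the function

$$w_k=\phi(u_k)(Pu_k-v_k).$$

It tends to zero uniformly, so $\langle p_k,w_k\rangle\to0$. In $\int\sigma_k:Dw_k$, the term containing $\nabla\phi$ is bounded by $C\|Pu_k-v_k\|_\infty\,\mu_k(\mathbb R^N)$ and also tends to zero. Hence

$$\int\phi\,P:dT_k=\int_\Omega\phi(u_k)\,\sigma_k:Dv_k\,dx+o(1)\le\int\phi\,d\mu_k+o(1).$$

It follows that $\operatorname{tr}(PM)\le1$ $\mu$-a.e.

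Since $\mathcal P_m$ is separable, at $\mu$-a.e. $y$ this inequality holds for all $P\in\mathcal P_m$ simultaneously. Choosing $P$ whose range contains that of $M(y)$, we obtain $\operatorname{tr}M(y)\le1$. This contradicts (2.8). □

**Proof of Corollary 2.6.** We have $F(u)=F^{[r]}(u)$. This is trivial if $r=N$. If $r=n$, it follows from Theorem 2.5, because $\mathcal H^{n+1}(u(\overline\Omega))=0$. Now apply Proposition 2.4 with $s=r$. □

## 3 Representation results

In dimension at least three, Proposition 2.3 lists all the constraints on a Γ-limit. The dimension is used to place segments in $\Omega$ without crossings. Thin connections play a similar role in the closure theorem for diffusion functionals in [4].

**Theorem 3.1** *Let $n\ge3$. A functional $F:X\to[0,+\infty]$ belongs to $\mathcal G$ if and only if it is contractive.*

**Proof.** Let $F$ be contractive and let $(u_i)$ be dense in $E=\{F\le1\}$. Fix $k$, put $U=(u_1,\dots,u_k)$, and consider the connected, relatively open set

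$$O=\{(x,y)\in\overline\Omega\times(\mathbb R^N)^k:\ \|y-U(x)\|<1/k\}.$$

Since $n\ge3$, there is a dense sequence $z_j=(x_j,y_j)$ in $O$ such that $x_j\in\Omega$ and any four of the $x_j$ are affinely independent. Call $\{i,j\}$ an *edge* if $[z_i,z_j]\subset O$. The resulting graph on $\mathbb N$ is connected, because $O$ is connected and each of its points has a convex neighbourhood in $O$.

By compactness there is $q$ such that, for each $x\in\overline\Omega$, some $j\le q$ satisfies

$$[(x,U(x)),z_j]\subset O,\qquad|x-x_j|<1/k,\qquad\|U(x)-y_j\|<1/k.\tag{3.1}$$

*Step 1: reduction to a finite graph.* We claim that some integer $J\ge q$ has the following property. If $c_1,\dots,c_J\in\mathbb R^N$ satisfy

$$|c_i-c_j|\le\|y_i-y_j\|+1/J\quad\text{for all edges with }i,j\le J,\tag{3.2}$$

then there is a local contraction $\Phi$ on $O$ with $|\Phi(z_j)-c_j|\le1/k$ for all $j\le q$.

Otherwise, choose for each $J$ a family that violates this property, normalized by $c_1=0$. Since the graph is connected, each $c_j$ stays bounded as $J\to\infty$. A diagonal subsequence converges to a sequence $(\bar c_j)$ with $|\bar c_i-\bar c_j|\le\|y_i-y_j\|$ on every edge. Any two of the $z_j$ lying in a convex subset of $O$ form an edge. Hence $z_j\mapsto\bar c_j$ extends by continuity to a local contraction on $O$. For large $J$ in the subsequence, this is a contradiction.

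*Step 2: the weight.* Let $\Sigma$ be the union of the segments $[x_i,x_j]$ over all edges with $i<j\le J$. These segments meet only at common endpoints. Let $\zeta:\mathbb R\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. Near $[x_i,x_j]$ put

$$V^0(x)=y_i+\zeta\Big(\frac{(x-x_i)\cdot(x_j-x_i)}{|x_j-x_i|^2}\Big)(y_j-y_i).$$

These formulas agree near the common endpoints, so they define a smooth map on a neighbourhood of $\Sigma$. Its graph lies in $O$ if $\zeta$ is close enough to the identity on $[0,1]$ and the neighbourhood is thin enough.

Using a cut-off function, join $V^0$ to a smooth uniform approximation of $U$. Since the fibres of $O$ are convex, we get a smooth map $V=(V_1,\dots,V_k)$ on $\overline\Omega$ with graph in $O$ and with $V=V^0$ near $\Sigma$. Define a continuous weight by

$$\frac1{a_k}=\max_{l\le k}|DV_l|+\frac1{J\operatorname{diam}\Omega}.$$

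On each segment of $\Sigma$ we have

$$\int_{[x_i,x_j]}\frac{d\mathcal H^1}{a_k}\le\|y_i-y_j\|+\frac1J.\tag{3.3}$$

*Step 3: convergence.* For $l\le k$ we have $F_{a_k}(V_l)\le1$ and $\|V_l-u_l\|_\infty\le1/k$. This proves (K1).

To prove (K2), suppose that $F_{a_k}(v_k)\le1$ and $v_k\to v$ along a subsequence. By (3.3) and the continuity of $a_k$, the values $c_j=v_k(x_j)$ satisfy (3.2). Let $\Phi$ be given by Step 1 and set $w_k=\Phi(\cdot,U)$. Then $w_k\in E$ by (2.2). Moreover (3.1) gives

$$\|w_k-v\|_\infty\le\frac2k+\|v_k-v\|_\infty+\sup_{|x-x'|\le1/k}|v(x)-v(x')|\longrightarrow0.$$

Since $E$ is closed, $v\in E$. □

We turn to limits of the form $S_f$, where $f$ is a norm. Its Volle conjugate is $f^c(\sigma,\lambda)=\lambda f^\circ(\sigma)$ for $\lambda>0$, where $f^\circ$ is the dual norm.

For a positive, continuous, $\mathbb Z^n$-periodic function $b$, set

$$K(b):=\{\xi\in\mathbb R^{N\times n}:\ |\xi+D\psi|\le b\text{ a.e. for some periodic Lipschitz map }\psi\}.$$

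We call such a map $\psi$ a *corrector* for $\xi$. The set $K(b)$ is convex, symmetric and compact, and it contains the ball of radius $\min b$. It is therefore the unit ball of a norm $f_b$.

For a finite positive measure $\nu$ on $S^{n-1}$, set

$$h_\nu(\sigma):=\int_{S^{n-1}}|\sigma v|\,d\nu(v),$$

and let $Z_\nu$ be the compact convex set with support function $h_\nu$.

**Theorem 3.2** *Let $n\ge3$ and let $f$ be a norm on $\mathbb R^{N\times n}$. The following are equivalent.*

(i) *$S_f\in\mathcal G$.*

(ii) *$f$ satisfies (1.4).*

(iii) *There is a family $\mathcal N$ of finite positive measures on $S^{n-1}$ such that*

$$f^c(\sigma,\lambda)=\lambda\inf_{\nu\in\mathcal N}\int_{S^{n-1}}|\sigma v|\,d\nu(v)\qquad\text{for all }\sigma\text{ and all }\lambda>0.$$

(iv) *$f$ is a pointwise limit of norms $f_b$, with $b$ smooth, positive and periodic.*

Let $\mathcal K$ be the class of unit balls of the norms in (iv). For norms in finite dimension, three notions of convergence agree: pointwise convergence, uniform convergence of the ratios to $1$, and Hausdorff convergence of the unit balls. Since $K(b)$ is monotone and 1-homogeneous in $b$, continuous functions $b$ give the same class $\mathcal K$ as smooth ones.

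We need three lemmas, of which the first two hold for every $n$. The first belongs to the homogenization theory of [2] and [6]. We include a direct proof for our setting.

**Lemma 3.3** *Let $b$ be positive, continuous and periodic, and let $a_k(x)=1/b(kx)$. Then $F_{a_k}$ Γ-converges to $S_{f_b}$. Moreover, $S_f\in\mathcal G$ whenever the unit ball of $f$ belongs to $\mathcal K$.*

**Proof.** To prove (K2), let $u_k\to u$ with $|Du_k(x)|\le b(kx)$. Then $u$ is Lipschitz. Fix $0\le\phi\in C_c^\infty(\Omega)$ with $\int\phi=1$, and put $\xi=\int\phi\,Du$. On any bounded set, for large $k$, we can define

$$w_k(y)=k^{1-n}\sum_{z\in\mathbb Z^n}\phi\Big(\frac zk\Big)\Big[u_k\Big(\frac{z+y}k\Big)-u_k\Big(\frac zk\Big)\Big].$$

We have $w_k(0)=0$ and $|Dw_k|\le(1+o(1))\,b$. Summation by parts gives

$$w_k(y+e_i)-w_k(y)\longrightarrow-\int u\,\partial_i\phi=\xi e_i.$$

A subsequence of $w_k(y)-\xi y$ therefore converges to a corrector for $\xi$. Thus $\xi\in K(b)$, and since $\phi$ is arbitrary, $Du\in K(b)$ a.e.

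To prove (K1), let $Du\in K(b)$ a.e. By dilation and mollification we may assume that $u$ is smooth near $\overline\Omega$. Let $(\theta_i)$ be a finite smooth partition of unity on $\overline\Omega$, subordinate to balls $B_\varepsilon(x_i)$ with $x_i\in\overline\Omega$. Let $\psi_i$ be a corrector for $Du(x_i)$. The maps

$$u_k(x)=u(x)+k^{-1}\sum_i\theta_i(x)\psi_i(kx)$$

converge to $u$. For large $k$ they satisfy $|Du_k|\le(1+C\varepsilon)\,b(kx)$, with $C$ independent of $\varepsilon$. So (K1) holds for $u/(1+C\varepsilon)$, and hence for $u$.

For fixed $b$, the sets $\{F_{a_k}\le1\}$ are equi-Lipschitz and invariant under addition of constants. By Ascoli's theorem, they converge to $\{S_{f_b}\le1\}$ in the Hausdorff distance. If $f_{b_j}\to f$, then $\{S_{f_{b_j}}\le1\}\to\{S_f\le1\}$ in the same distance. A diagonal choice and Remark 2.1 give the last assertion. □

The next lemma is the basic construction. We concentrate $1/a$ on several families of thin parallel walls.

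**Lemma 3.4** *If $h_\nu$ is a norm, then $Z_\nu\in\mathcal K$.*

**Proof.** By approximation we may assume that $h_\nu(\sigma)=\sum_jw_j|\sigma v_j|$, where the sum is finite, $w_j>0$, and the $v_j\in\mathbb Z^n\setminus\{0\}$ are pairwise nonparallel. Then

$$Z_\nu=\Big\{\sum_jw_j\,g_j\otimes v_j:\ g_j\in\mathbb R^N,\ |g_j|\le1\Big\}.$$

For $0<\delta<1$, let $\rho\ge0$ be a smooth 1-periodic function with mean one and support in $\mathbb Z+[0,\delta]$. Define

$$b_\delta(x)=\delta+\sum_jw_j|v_j|\,\rho(v_j\cdot x).$$

If $\beta'=\rho-1$, then $\sum_jw_jg_j\beta(v_j\cdot x)$ is a corrector for $\sum_jw_jg_j\otimes v_j$. Hence $Z_\nu\subset K(b_\delta)$.

Conversely, let $\xi\in K(b_\delta)$ have corrector $\psi$. In what follows, integrals are over the unit torus, and $C$ does not depend on $\delta$ or $\xi$. We have $|\xi|\le\int b_\delta\le C$. Let $\chi_j$ be the indicator function of $\{x:v_j\cdot x\in\mathbb Z+[0,\delta]\}$. For $i\ne j$, the pair $(v_i\cdot x,v_j\cdot x)$ is uniformly distributed modulo $\mathbb Z^2$. Thus

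$$\int\chi_j=\delta,\qquad\int\chi_j(x)\rho(v_i\cdot x)\,dx=\delta\quad(i\ne j).\tag{3.4}$$

Put $\xi_j=\int\chi_j\,(\xi+D\psi)$. Since $\chi_i=1$ wherever $\rho(v_i\cdot x)\ne0$, (3.4) gives

$$\Big|\xi-\sum_j\xi_j\Big|\le\int\Big|1-\sum_j\chi_j\Big|\,b_\delta\le C\delta,\qquad|\xi_j|\le\int\chi_jb_\delta\le w_j|v_j|+C\delta.$$

If $t\perp v_j$, then $\chi_j$ is invariant under translations along $t$. Hence $\int\chi_j\,D\psi\,t=0$, that is, $\xi_jt=\delta\,\xi t$. Therefore

$$\Big|\xi_j-\frac{\xi_jv_j}{|v_j|^2}\otimes v_j\Big|\le C\delta,\qquad\frac{|\xi_jv_j|}{|v_j|^2}\le w_j+C\delta.$$

It follows that $\operatorname{dist}(\xi,Z_\nu)\le C\delta$. So $K(b_\delta)\to Z_\nu$ as $\delta\to0$. □

**Lemma 3.5** *If $n\ge3$, then $\mathcal K$ is closed under finite intersections.*

**Proof.** Given $b_1,b_2$ and $\varepsilon>0$, it suffices to find a continuous $b$ such that

$$K(b_1)\cap K(b_2)\subset K(b)\subset(1+\varepsilon)\big(K(b_1)\cap K(b_2)\big).\tag{3.5}$$

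Let $\Sigma_l$ be the union of all segments of length at most one with endpoints in $2^{-l}\mathbb Z^n$. Let $K_l(b_i)$ be the set of those $\xi$ for which some periodic map $\psi$ on $2^{-l}\mathbb Z^n$ satisfies

$$|\xi(x-y)+\psi(x)-\psi(y)|\le\int_{[x,y]}b_i\,d\mathcal H^1$$

on each of these segments. The sets $K_l(b_i)$ are compact, decrease with $l$, and contain $K(b_i)$.

Their intersection is $K(b_i)$. Indeed, if $\xi$ belongs to all of them, normalize the maps by $\psi(0)=0$ and take a diagonal limit on the dyadic points. This limit extends by continuity to a corrector. We may thus fix $l$ such that $K_l(b_i)\subset(1+\varepsilon)K(b_i)$ for $i=1,2$.

The difference set $\Sigma_l-\Sigma_l$ lies in a countable union of two-dimensional planes. Since $n\ge3$, there is $z$ such that $\Sigma_l$ and $\Sigma_l+z$ are disjoint. Let $\chi$ be smooth and periodic, with values in $[0,1]$, equal to $1$ near $\Sigma_l$ and to $0$ near $\Sigma_l+z$.

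Put $\tilde b_2=b_2(\cdot-z)$, so that $K(\tilde b_2)=K(b_2)$. For $\xi\in K(b_1)\cap K(b_2)$, choose correctors $\psi_1,\psi_2$ relative to $b_1,\tilde b_2$ that vanish at $0$. Then $|\psi_1-\psi_2|\le L$ for a constant $L$ independent of $\xi$. Define

$$b=\chi b_1+(1-\chi)\tilde b_2+L|\nabla\chi|.$$

The map $\chi\psi_1+(1-\chi)\psi_2$ is a corrector for $\xi$ relative to $b$. This gives the first inclusion in (3.5). Since $b=b_1$ on $\Sigma_l$ and $b=\tilde b_2$ on $\Sigma_l+z$, we have $K(b)\subset K_l(b_1)\cap K_l(b_2)$. This gives the second. □

**Proof of Theorem 3.2.** Applying (2.3) to linear maps shows that (i) implies (ii). Lemma 3.3 shows that (iv) implies (i).

Assume (iii). Each $h_\nu$ with $\nu\in\mathcal N$ dominates $f^\circ$ and is therefore a norm. The unit ball of $f$ is $K=\bigcap_{\nu\in\mathcal N}Z_\nu$. By compactness, for every $\varepsilon>0$ some finite subintersection is contained in $(1+\varepsilon)K$. Lemmas 3.4 and 3.5 then give (iv).

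To pass from (ii) to (iii) we follow the proof of Pietsch's domination theorem [12]. Put $h=f^\circ$ and fix $\sigma\ne0$. Given $A_1,\dots,A_l\in\mathbb R^{N\times N}$, choose $\xi_i$ with $f(\xi_i)\le1$ and $h(A_i\sigma)=(A_i\sigma):\xi_i$. By (ii),

$$\sum_ih(A_i\sigma)=\sigma:\sum_iA_i^T\xi_i\le h(\sigma)\max_{|e|=1}\sum_i|A_ie|.$$

Thus the functions $e\mapsto\sum_i\big(h(\sigma)|A_ie|-h(A_i\sigma)\big)$ form a convex cone in $C(S^{N-1})$ that contains no strictly negative function. Separating this cone from the open cone of strictly negative functions, we get a probability measure $\eta$ on $S^{N-1}$ with

$$h(A\sigma)\le h(\sigma)\int|Ae|\,d\eta(e)\qquad\text{for every }A\in\mathbb R^{N\times N}.$$

Let $\sigma^+$ be the Moore–Penrose inverse of $\sigma$, and let $(t_j)$ be an orthonormal basis of $\ker\sigma$. Every $\tau\in\mathbb R^{N\times n}$ can be written as $\tau=(\tau\sigma^+)\sigma+\sum_j(\tau t_j)\otimes t_j$. Hence

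$$h(\tau)\le h(\sigma)\int|\tau\sigma^+e|\,d\eta(e)+C\sum_j|\tau t_j|,$$

where $C$ depends only on $h$. The right-hand side equals $h_{\nu_\sigma}(\tau)$ for a finite positive measure $\nu_\sigma$ on $S^{n-1}$. Since $\sigma\sigma^+$ is an orthogonal projection, $h_{\nu_\sigma}(\sigma)\le h(\sigma)$. So (iii) holds with $\mathcal N=\{\nu_\sigma:\sigma\ne0\}$. □

## 4 Examples and counterexamples

We now show that Corollary 2.6 cannot be improved. In this section $n,N\ge1$ are arbitrary and $r=\min\{n,N\}$. For $1\le s\le r$, let $I_s\in\mathbb R^{N\times n}$ be the matrix whose first $s$ diagonal entries are $1$ and whose other entries are $0$.

**Example.** Let $g$ be the norm whose conjugate is

$$g^c(\sigma,\lambda)=\lambda\,\frac n{\kappa_n}\int_{S^{n-1}}|\sigma v|\,d\omega_n(v),\qquad\lambda>0.\tag{4.1}$$

It corresponds to walls distributed evenly over all directions. For $n=N=2$, $g^\circ(\sigma)$ is a quarter of the perimeter of the image of the unit disc under $\sigma$. By Lemmas 3.4 and 3.3, the unit ball of $g$ belongs to $\mathcal K$ and $S_g\in\mathcal G$.

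For unit vectors $e\in\mathbb R^N$ and $t\in\mathbb R^n$ we have $g^\circ(e\otimes t)=1$. Moreover, for every $\sigma$,

$$g^\circ(\sigma)\ge\frac n{\kappa_n}\int|e\cdot\sigma v|\,d\omega_n(v)=|\sigma^Te|\ge\sigma:(e\otimes t).$$

These two facts give $g(e\otimes t)=1$. Consequently

$$S_g^{[1]}(u)=\operatorname*{ess\,sup}_\Omega|Du|\qquad\text{for every Lipschitz map }u.\tag{4.2}$$

On the other hand, rotation invariance and (2.4), applied in $\mathbb R^n$, give $\int|I_sv|\,d\omega_n=s\kappa_n/(n\kappa_s)$. Thus $g^\circ(I_s)=s/\kappa_s$, and

$$g(I_s)\ge\frac{I_s:I_s}{g^\circ(I_s)}=\kappa_s.$$

The opposite inequality follows from (4.2) and Proposition 2.4. Hence

$$g(I_s)=\kappa_s\qquad(1\le s\le r).\tag{4.3}$$

**Theorem 4.1** *Let $n,N\ge1$, $r=\min\{n,N\}$ and $u(x)=I_rx$.*

(a) *There is $F\in\mathcal G$ with $F(u)=\kappa_r$ and $F^{[m]}(u)=\kappa_m$ for all $m\le r$. In particular, the constant in (2.5) is attained.*

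(b) *For every $\varepsilon>0$ there is a smooth, positive, periodic function $a$ such that the Γ-limit $F$ of $\operatorname{ess\,sup}_\Omega a(kx)|Du(x)|$ satisfies*

$$F(u)\ge(1-\varepsilon)\frac{\kappa_r}{\kappa_m}F^{[m]}(u)\qquad\text{for all }m\le r.$$

**Proof.** Take $F=S_g$. By (4.2) and (4.3), $F^{[1]}(u)=1$ and $F(u)=\kappa_r$. Corollary 2.6 and Proposition 2.4 give

$$\kappa_r=F(u)\le\frac{\kappa_r}{\kappa_m}F^{[m]}(u)\le\kappa_rF^{[1]}(u)=\kappa_r,$$

which proves (a).

For (b), Lemma 3.4 provides a smooth $b$ such that $f_b/g$ is uniformly as close to $1$ as we wish. Take $a=1/b$. The Γ-limit is $S_{f_b}$ by Lemma 3.3, and the conclusion follows from (a). □

The weights in (b) lie between two positive constants independent of $k$, and their reciprocals converge weakly* to a constant. The coercivity and convergence assumptions of [3] therefore do not lower the constant in (2.5). For the weights in (a) we claim no bounds uniform in $k$.

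**Counterexample 1.** *If $1\le m<r$, the Γ-limit on $\mathbb R^m$-valued maps does not determine the Γ-limit on $\mathbb R^{m+1}$-valued maps.*

Consider the norm $g_m(\xi)=\max_{P\in\mathcal P_m}g(P\xi)$. We first check that $S_{g_m}\in\mathcal G$. If $m=1$, this is the functional with constant weight $1$. If $m\ge2$, then $n\ge3$, and by Theorem 3.2 it suffices to verify (1.4).

Let $A_i$ be as in (1.4) and let $P\in\mathcal P_m$. Choose $P_i\in\mathcal P_m$ with $PA_iP_i=PA_i$. The matrices $PA_i$ are again admissible in (1.4), and $g$ satisfies (1.4) by Proposition 2.3. Hence

$$g\Big(P\sum_iA_i\xi_i\Big)\le\max_ig(P_i\xi_i)\le\max_ig_m(\xi_i),$$

as required.

The functionals $S_g$ and $S_{g_m}$ agree on all maps with values in an $m$-dimensional subspace. However, Proposition 2.4, (4.2) and (4.3) give

$$g_m(I_{m+1})\le\kappa_m<\kappa_{m+1}=g(I_{m+1}).$$

**Counterexample 2.** *If $r\ge2$, not every norm represents a Γ-limit of (1.1).*

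Let $f$ be the Frobenius norm and $u(x)=I_2x$. Then $S_f^{[1]}(u)=1$, whereas $S_f^{[2]}(u)=\sqrt2>4/\pi=\kappa_2$. By Propositions 2.3 and 2.4, $S_f\notin\mathcal G$. In particular, (1.4) cannot be replaced by ordinary level convexity in Theorem 3.2.
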